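# How many stable bumps can a staircase firing rate support?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural field on a ring can store an angle in the position of an activity bump and a second, graded variable in its profile. A recent model uses a staircase firing rate for this purpose, and finds at most $N$ stable bumps for $N$ steps. We show that lateral inhibition permits far more, and determine how many. Consider kernels bounded by one that excite over a central arc of at most half the ring and inhibit elsewhere. For each fixed $N$, the largest number of even, linearly stable single bumps that survive all threshold errors below $\delta$ is of order $\delta^{-(N-1)}$ as $\delta\to0$. Amari's uniqueness theorem corresponds to $N=1$. With a suitable kernel, two steps already store any number $K$ of distinct amplitudes, at the optimal order of tolerance $K^{-1}$. If the kernel must be nonincreasing in distance and the bumps occupy at most half the ring, the optimal order is $K^{-2}$. Finally, a single Mexican-hat profile, rescaled with $N$ and given weak uniform inhibition, supports exponentially many stable bumps.

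## I. Introduction

During the delay of a spatial working memory task, cortical activity forms a bump whose position predicts the subject's report [1]. The height of the bump could additionally record how reliable that memory is. Networks with a continuum of heights can be built, but need exact tuning [2]. Models of neural integrators avoid such tuning by replacing the continuum with many discrete states [3,4].

Cihak and Kilpatrick [5] brought this idea to neural fields by using a staircase firing rate. They construct one stable bump for each step, and report that $N$ steps give no more than $N$ stable bumps besides the quiescent state. Their count comes from numerical continuation with a difference of von Mises kernels. It is a natural extension of Amari's theorem that a Heaviside field with lateral inhibition has at most one stable bump [6]. If it held for lateral inhibition in general, each additional bit stored in the profile would require doubling the number of steps.

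Several other routes to multistability are known. Oscillatory coupling sustains patterns with several separate active regions [7], and such multi-bump patterns have also been studied with two firing thresholds [8]. Piecewise linear gains allow several types of standing pulse to coexist [9]. Finite threshold networks can have arbitrarily many stable equilibria when the response function is chosen freely [10]. We know of no earlier determination of how many single bumps can coexist under lateral inhibition when the number of steps is fixed and greater than one.

Here we show that this number is limited only by the precision of the thresholds. After defining the model (Sec. II), we reduce existence, linear stability and robustness to properties of one finite-dimensional map (Sec. III). For bounded kernels whose excitation covers at most half the ring, we prove upper and lower bounds with the same exponent $N-1$ in the inverse tolerance (Sec. IV). We then show that two steps can store arbitrarily many amplitudes, even with a monotone kernel (Sec. V), and that a rescaled Mexican hat can store exponentially many profiles (Sec. VI).

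The constructions use two existing ideas. A weak periodic modulation breaks a continuum of states into discrete attractors [11], and a chain of bistable springs has exponentially many equilibria [12]. Our modulation depends only on the distance between neurons, so every bump remains free to rotate.

## II. Model equations

We study the model of [5] during the delay, without input or noise:

$$
\partial_t u(x,t)=-u(x,t)+\int_{-\pi}^{\pi}w(x-y)f(u(y,t))\,dy,\qquad f(u)=\frac1N\sum_{k=1}^N H(u-\theta_k). \tag{1}
$$

Here $H$ is the Heaviside function and $0<\theta_1<\dots<\theta_N$. The kernel $w$ is continuous, even and $2\pi$-periodic, and we write $W(x)=\int_0^x w$.

We call $w$ *laterally inhibitory* if, for some $z\in(0,\pi/2]$,

$$
w\ge0\ \text{ on }[0,z],\qquad w\le 0\ \text{ on }[z,\pi]. \tag{2}
$$

Such a kernel is *bell-shaped* if it is nonincreasing on $[0,\pi]$. It is a *Mexican hat* if it is first nonincreasing and then nondecreasing there.

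Multiplying $w$, $u$ and the thresholds by a common positive factor leaves Eq. (1) unchanged. We fix this scale by $|w|\le1$ when comparing tolerances.

## III. Deterministic analysis

### A. Stationary solutions

For $1\le B\le N$, let $\Omega_B=\{a\in\mathbb R^B:\pi>a_1>\dots>a_B>0\}$. For $a\in\Omega_B$ define

$$
U(x)=\frac1N\sum_{k=1}^B\big[W(x+a_k)-W(x-a_k)\big],\qquad F_i(a)=U(a_i). \tag{3}
$$

We call $a$ a *bump of order $B$* if the following hold:

- for each $i\le B$, we have $U>\theta_i$ on $[0,a_i)$, $U<\theta_i$ on $(a_i,\pi]$, and $U'(a_i)<0$;
- $U$ stays strictly below any remaining thresholds.

Then $U$ is an even stationary solution of Eq. (1), each active level occupies a single arc, and $F(a)=(\theta_1,\dots,\theta_B)$. The *amplitude* of the bump is $\max U$.

### B. Stability

As in [5, Sec. III B], linear stability is decided by the eigenproblem

$$
(\lambda+1)\psi(x)=\frac1N\sum_{k=1}^B\frac{w(x-a_k)\psi(a_k)+w(x+a_k)\psi(-a_k)}{|U'(a_k)|},\qquad x=\pm a_1,\dots,\pm a_B .
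$$

A bump is *stable* if the zero eigenvalue due to rotation is simple and all other eigenvalues are negative.

Put $p_{ik}=w(a_i-a_k)$ and $q_{ik}=w(a_i+a_k)$. The slopes are $s_i=|U'(a_i)|=N^{-1}\sum_k(p_{ik}-q_{ik})$. Substituting $\psi(\pm a_k)=s_k\xi_k$ for even modes gives $\lambda s_i\xi_i=-(E\xi)_i$. Substituting $\psi(\pm a_k)=\pm s_k\xi_k$ for odd modes gives $\lambda s_i\xi_i=-(L\xi)_i$. The matrices $E$ and $L$ are symmetric, with

$$
N\,\xi^TE\xi=\sum_{i<k}\big[p_{ik}(\xi_i-\xi_k)^2-q_{ik}(\xi_i+\xi_k)^2\big]-2\sum_i q_{ii}\xi_i^2, \tag{4}
$$

$$
N\,\xi^TL\xi=\sum_{i<k}(p_{ik}-q_{ik})(\xi_i-\xi_k)^2. \tag{5}
$$

A bump is therefore stable exactly when $E$ is positive definite and the form (5) is positive on nonconstant vectors.

Differentiating Eq. (3) shows that $E=-DF$. Also, subtracting a constant $\gamma$ from $w$ adds $2\gamma(\sum_i\xi_i)^2$ to Eq. (4) and leaves Eq. (5) unchanged.

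### C. Robustness to threshold perturbations

A stable bump is *$\delta$-robust* if it belongs to a continuous family of stable bumps of the same order, with one member for each threshold vector $\theta'$ satisfying $\|\theta'-\theta\|_\infty<\delta$. This includes small changes of gain, which are equivalent to rescaling the thresholds.

Vary only the first $B$ thresholds, over the open cube $Q\subset\mathbb R^B$ of side $2\delta$. The family is then a continuous map $\Psi:Q\to\Omega_B$ with $F\circ\Psi=\mathrm{id}$. We call $\Psi(Q)$ the *sheet* of the bump.

**Lemma 1.** *Each sheet is open, and $F$ maps it diffeomorphically onto $Q$. Distinct $\delta$-robust bumps of the same order have disjoint sheets.*

*Proof.* Stability makes $DF$ invertible along the sheet. By continuity, $\Psi$ agrees near each point with the local inverse of $F$, which gives the first claim. The set on which two such maps agree is then both open and closed in $Q$. If their sheets meet, the maps agree everywhere, including at the center of $Q$. ∎

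## IV. Number of robust bumps

Let $S_N(\delta)$ be the supremum of the number of coexisting $\delta$-robust bumps of Eq. (1). The supremum is over all choices of $N$ thresholds and all laterally inhibitory kernels with $|w|\le1$.

**Theorem 1.** *For $N\ge1$ and $0<\delta\le2^{-11}N^{-3}$,*

$$
\Big(\frac{1}{2^{11}N^3\delta}\Big)^{N-1}\le S_N(\delta)\le\sum_{B=1}^N B\Big(\frac{4\pi}{\delta}\Big)^{B-1}. \tag{6}
$$

*The upper bound holds for every $\delta>0$. The lower bound is achieved with equally spaced thresholds and a smooth kernel that is nonincreasing on its excitatory range.*

In this range of $\delta$, the best network thus stores $(N-1)\log_2(1/\delta)+O(N\log N)$ bits in its profile. One bump per step stores $\log_2N$ bits.

### A. Upper bound

Suppose there are $n_B$ robust bumps of order $B$, and let $V$ be the union of their sheets. By Lemma 1,

$$
n_B(2\delta)^B=\int_V\det E\,da. \tag{7}
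$$

We use the sign condition (2) to show that this integral is $O(\delta)$.

*Step 1: every stable bump has an index $i$ with $z/2\le a_i\le\pi-z/2$.* Suppose not. Put $\xi_k=1$ when $a_k<z/2$, and $\xi_k=-1$ when $a_k>\pi-z/2$.

If $\xi_i=\xi_k$, including the case $i=k$, only the $q_{ik}$ term of Eq. (4) survives, and $q_{ik}\ge0$. If $\xi_i=-\xi_k$, only the $p_{ik}$ term survives. In that case $|a_i-a_k|>\pi-z\ge z$, so $p_{ik}\le0$. Hence $\xi^TE\xi\le0$, contradicting stability.

Let $V_i$ be the part of $V$ where $z/2\le a_i\le\pi-z/2$. On $V$, the matrix $E$ is positive definite and its diagonal entries are at most $2$. Hadamard's inequality gives

$$
\int_V\det E\,da\le2^{B-1}\sum_{i=1}^B\int_{V_i}E_{ii}\,da. \tag{8}
$$

*Step 2: $E_{ii}$ is bounded by a directional derivative of fixed sign.* Fix $i$. For $\sigma\in\{\pm1\}^B$ with $\sigma_i=1$, let $R_\sigma$ be the convex set of $a\in\Omega_B$ such that, for every $k$,

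$$
z\le a_i+a_k\le2\pi-z\ \text{ if }\sigma_k=1,\qquad |a_i-a_k|\le z\ \text{ if }\sigma_k=-1. \tag{9}
$$

From Eq. (4),

$$
NE_{ii}=\sum_{k\ne i}(p_{ik}-q_{ik})-2q_{ii},\qquad
N(E\sigma)_i=-2\sum_{\sigma_k=1}q_{ik}+2\sum_{\sigma_k=-1}p_{ik}.
$$

By Eq. (2), $(E\sigma)_i\ge0$ throughout $R_\sigma$.

We claim that each $a\in V_i$ lies in some $R_\sigma$ with $E_{ii}\le(E\sigma)_i$. Condition (9) for $k=i$ holds by the definition of $V_i$. For $k\ne i$, at least one of the two conditions in (9) holds, because

$$|a_i-a_k|\le\min(a_i+a_k,\ 2\pi-a_i-a_k).$$

If only the first holds, then $p_{ik}\le0\le-q_{ik}$. If only the second holds, then $-q_{ik}\le0\le p_{ik}$. If both hold, either sign is allowed. So there is always an allowed sign whose contribution to $N(E\sigma)_i$ is $2\max(p_{ik},-q_{ik})\ge p_{ik}-q_{ik}$. This proves the claim.

*Step 3: integration along lines.* A line $t\mapsto a+t\sigma$ meets $R_\sigma$ in an interval. On that interval $F_i$ is nonincreasing, with derivative $-(E\sigma)_i$. The integral of $(E\sigma)_i$ in $t$ over the part where $|F_i-\theta_i|<\delta$ is therefore at most $2\delta$. This part contains all points of $V$ in the interval.

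Use the coordinates $t=a_i$ and $a_k-\sigma_ka_i$ for $k\neq i$. The Jacobian is one, and each of the latter coordinates ranges over an interval of length $2\pi$. Summing over the $2^{B-1}$ sign vectors gives

$$
\int_{V_i}E_{ii}\,da\le 2^{B-1}\cdot2\delta\cdot(2\pi)^{B-1}.
$$

With Eqs. (7) and (8), this yields $n_B\le B(4\pi/\delta)^{B-1}$. Summing over $B$ proves the upper bound. For $B=1$ we recover Amari's bound $n_1\le1$.

### B. Terraced bumps attaining the exponent

With narrow excitation and uniform inhibition, well separated interfaces interact only through $\sum_ka_k$. Equally spaced thresholds then give an $(N-1)$-dimensional continuum of terraced bumps. A ripple in the inhibition, too weak to change its sign, selects a lattice of stable points in this continuum.

*The kernel.* Let $K=\lfloor(2^{10}N^3\delta)^{-1}\rfloor\ge2$, and set

$$
\rho=\frac{\pi}{4N},\qquad \omega=8NK,\qquad\gamma=\frac1{32N^2},\qquad v(x)=-\gamma+\frac\gamma2\cos\omega x .
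$$

The period of $v$ is $\rho/K$. The point $x_0=\rho-\rho/K\ge\rho/2$ is a multiple of this period.

Choose a smooth even periodic function $\chi$ that equals $1$ on $[0,x_0]$, decreases on $[x_0,x_0+\pi/\omega]$, and vanishes on the rest of $[0,\pi]$. Define

$$w=v+\phi,\qquad \phi=\chi\,(1-v).$$

Then $w=1-(1-\chi)(1-v)$ is nonincreasing on $[0,x_0+\pi/\omega]$ and negative on the rest of $[0,\pi]$. It satisfies Eq. (2) and $|w|\le1$.

On $[-\pi,\pi]$, the function $\phi$ is nonnegative, is supported in $[-\rho,\rho]$, and is at least $1$ on $[-\rho/2,\rho/2]$. Its integral $m$ is therefore at least $\rho$.

*The profiles.* Let each $a_k$ lie in the window

$$J_k=\big((4(N-k)+1)\rho,\ (4(N-k)+3)\rho\big).$$

These windows lie in $(\rho,\pi-\rho)$ and are $2\rho$ apart. Equation (3) becomes

$$
U(x)=U_\phi(x)-\frac{2\gamma}N\sum_ka_k+\frac{\gamma\cos\omega x}{N\omega}\sum_k\sin\omega a_k, \tag{10}
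$$

where $U_\phi(a_i)=m(i-\tfrac12)/N$ and $U_\phi'(x)=-N^{-1}\sum_k\phi(x-a_k)\le0$ on $[0,\pi]$.

Within $\rho/2$ of $a_i$ we have $U'\le-1/N+\gamma<0$. Farther away, $U_\phi$ differs from $U_\phi(a_i)$ by at least $\rho/(2N)$. This exceeds $2\gamma/\omega$, which bounds the oscillation of the last term in Eq. (10). Hence every $a\in J_1\times\dots\times J_N$ is a bump for the thresholds $F(a)$.

*The count.* Each window contains $2K$ points with $\omega a_k\equiv\pi/2\pmod{2\pi}$. Over the resulting $(2K)^N$ vectors, the sum $\sum_ka_k$ takes at most $2KN$ values. Some value $\Sigma$ is therefore shared by at least $(2K)^{N-1}/N\ge K^{N-1}$ vectors.

By Eq. (10), all these vectors are bumps for the same thresholds

$$
\theta_i=\frac{m(i-\frac12)-2\gamma\Sigma}{N}.
$$

The thresholds are equally spaced, and $\theta_1\ge\rho/(2N)-2\pi\gamma=\pi/(16N^2)>\delta$.

*Stability.* Let $a^0$ be one of these vectors. Consider the box of points $a=a^0+t/\omega$ with $\|t\|_\infty<\pi/4$, whose closure lies in the windows. In this box,

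$$
p_{ik}=-\gamma+\tfrac\gamma2\cos(t_i-t_k)\quad(i\ne k),\qquad q_{ik}=-\gamma-\tfrac\gamma2\cos(t_i+t_k),
$$

and all the cosines are positive. The constants $-\gamma$ contribute $2\gamma(\sum_i\xi_i)^2$ to Eq. (4), and the cosines contribute a positive definite form. Moreover $p_{ik}>q_{ik}$. Every point of the box is thus a stable bump.

*Robustness.* Let $\bar t$ and $\bar c$ be the averages of $t_k$ and $\cos t_k$. Then

$$
F_i(a)-\theta_i=-\frac\gamma\omega\,\big(2\bar t+\bar c\sin t_i\big).
$$

At a boundary point of the box we may assume, by the symmetry $t\mapsto-t$, that some $t_i=\pi/4$. Then $\bar c\sin t_i\ge1/2$. If $2\bar t\ge-1/4$, the $i$th bracket is at least $1/4$. Otherwise some $t_k$ is negative, and the $k$th bracket is below $-1/4$. So on the boundary,

$$\|F-\theta\|_\infty\ge\frac{\gamma}{4\omega}=\frac1{2^{10}N^3K}\ge\delta .$$

Since $E$ is positive definite on the convex open box, $F$ is injective and open there. By the boundary estimate, its image meets $Q$ in a relatively closed set. The image contains $\theta$, so it contains all of $Q$. The inverse of $F$ is the required continuous family.

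Finally $K\ge(2^{11}N^3\delta)^{-1}$, which completes the proof of Theorem 1. ∎

## V. Many amplitudes from two steps

The bumps of Sec. IV differ in the widths of their terraces. The certainty code of [5] asks for bumps that differ in amplitude. Two steps suffice for any number of these.

**Theorem 2.** *Let $N=2$, and consider laterally inhibitory kernels with $|w|\le1$. There are absolute constants $c,C>0$ such that the following hold for every $K\ge2$.*

*(a) Some kernel and thresholds support $K$ bumps that are $cK^{-1}$-robust. Conversely, if $K$ bumps are $\delta$-robust, then $\delta\le CK^{-1}$.*

*(b) Some bell-shaped kernel and thresholds support $K$ bumps with $a_1\le\pi/2$ that are $cK^{-2}$-robust. Conversely, if a bell-shaped kernel supports $K$ bumps with $a_1\le\pi/2$ that are $\delta$-robust, then $\delta\le CK^{-2}$.*

*In both constructions, the ranges swept by the $K$ amplitudes under the allowed threshold perturbations are at least $c/K$ apart.*

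The converse in (a) follows from Eq. (6), which gives $K\le1+8\pi/\delta$. The converse in (b) is proved in Appendix A. The two constructions share a template.

### A. Reduction to two scalar functions

Write $a_1=1.3+r_1/2$ and $a_2=0.3+r_2/2$, with $|r_i|\le0.1$. The distances $2a_2$, $a_1-a_2$, $a_1+a_2$ and $2a_1$ then lie in disjoint intervals. Set $\gamma=1/100$ and $\omega=100\pi K$, and prescribe the kernel as follows.

| $x$ | $w(x)$ |
|---|---|
| $[0,0.4]$ | $1$ |
| $[0.5,0.7]$ | $\gamma\,[1-g_2'(x-0.6)]$ |
| $[0.9,1.1]$ | $-\gamma$ |
| $[1.5,1.7]$ | $-3\gamma$ |
| $[2.5,2.7]$ | $\gamma\,[1-g_1'(x-2.6)]$ |

Interpolate linearly between these intervals, and keep $w$ constant on $[2.7,\pi]$. For the two parts of the theorem, take

$$
\text{(a)}\quad g_1(r)=8r+\frac{\sin\omega r}\omega,\qquad g_2(r)=\frac r2;
$$

$$
\text{(b)}\quad g_1(r)=8(e^r-1),\qquad g_2(r)=-2\log\Big(1-\frac r4\Big)+\frac{\sin\omega r}{10\omega^2}.
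$$

In case (b), $g_1''>0$ and $g_2''\ge2/4.1^2-1/10>0$, so $w$ is bell-shaped. In both cases $w$ satisfies Eq. (2) and is nonincreasing on $[0,2.5]$. It also has $w(2)>-6\gamma$, and lies in $[-8\gamma,-6\gamma]$ on $[2.5,\pi]$.

It follows that $w(y)\ge w(y')$ whenever $0\le y\le2$ and $y\le y'\le\pi$. For $x\in[0,2.25]$ we have $|x-a_k|\le2$, and so $w(x-a_k)\ge w(x+a_k)$. Thus $U'\le0$ on $[0,2.25]$. The inequality is strict at $a_i$, because $w(0)>w(2a_i)$.

For $x\in[2.25,\pi]$, all active neurons are at distance at least $0.9$, so $U(x)<0$. On the other hand,

$$2F_1=W(2a_1)+\int_{a_1-a_2}^{a_1+a_2}w\ge0.4-24\gamma>0 .$$

Every such $a$ is therefore a bump for the positive thresholds $F(a)$. Its amplitude is $U(0)=W(a_1)+a_2$.

Set $\theta=F(1.3,0.3)$, and write the perturbed thresholds as $\theta-\frac\gamma2(\alpha,\beta)$. By Eq. (3), the threshold conditions become

$$
g_1(r_1)+2r_2=\alpha,\qquad g_2(r_2)+2r_1=\beta,\qquad\text{with}\quad E=\gamma\begin{pmatrix}g_1'&2\\2&g_2'\end{pmatrix}. \tag{11}
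$$

Since $p_{12}-q_{12}=2\gamma>0$ and $g_1'>0$, a solution is stable exactly when $g_1'g_2'>4$.

### B. Robust solutions

*Case (a).* Let $|\alpha|,|\beta|<1/(10\omega)$. Equation (11) reduces to

$$r_2=2\beta-4r_1,\qquad \sin\omega r_1=\omega(\alpha-4\beta).$$

For each $j=0,\dots,K-1$ there is a solution with $|\omega r_1-2\pi j|<\pi/6$, continuous in $(\alpha,\beta)$. It has $|r_i|<0.1$. It is stable because $g_1'g_2'=4+\frac12\cos\omega r_1>4$. The tolerance is $\delta=\gamma/(20\omega)$.

*Case (b).* Let $|\alpha|,|\beta|<1/(40\omega^2)$. Eliminating $r_1=\log(1-r_2/4+\alpha/8)$ leaves

$$
\frac{\sin\omega r_2}{10\omega^2}+2\log\Big(1+\frac{\alpha}{8-2r_2}\Big)-\beta=0 .
$$

The last two terms together have absolute value below $1/(20\omega^2)$. The left side therefore changes sign on each interval $|\omega r_2-2\pi j|\le\pi/3$, for $j=0,\dots,K-1$. On such an interval its derivative is

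$$g_2'-\frac4{g_1'}\ge\frac1{20\omega}-|\alpha|>0 .$$

Each interval thus contains exactly one root. The root is stable, is continuous in $(\alpha,\beta)$, and has $|r_i|<0.1$. The tolerance is $\delta=\gamma/(80\omega^2)$.

*Amplitudes.* In either case, compare solutions with different $j$, allowing different values of $(\alpha,\beta)$. The formulas above give $|\Delta r_2|\ge4/\omega$ and $|\Delta r_1|\le|\Delta r_2|$. Since $|w|\le3\gamma$ on the range of $a_1$, the amplitudes differ by at least $(1-3\gamma)|\Delta r_2|/2>1/\omega$. This completes both constructions. ∎

Stable bumps persist under uniformly small changes of $w$, since $F$ and $U$ then change little in $C^1$. Convolution with a normalized multiple of $(1+\cos x)^M$ preserves monotonicity on $[0,\pi]$, and approximates $w$ uniformly as $M\to\infty$. Hence two steps also give $K$ stable amplitudes for a bell-shaped kernel with finitely many Fourier modes, the representation used in [5].

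## VI. Exponentially many bumps from a Mexican hat

The kernel of Sec. IV has a rippled surround. Exponential growth in $N$ also occurs with a single inhibitory trough. The mechanism is that three neighboring interfaces can balance the same thresholds at several different spacings.

Let $h:\mathbb R\to\mathbb R$ be even and continuous, with

$$
h>3\text{ on }[0,1],\qquad h>0\text{ on }[0,2),\qquad -1\le h\le0\text{ on }[2,3],\qquad h=0\text{ on }[3,\infty). \tag{12}
$$

Put $G(y)=\int_0^yh$ and $P(d)=G(d)+G(2d)$.

**Theorem 3.** *Suppose that $h$ satisfies Eq. (12), and that $P$ takes the same value at $K$ distinct points $d_1,\dots,d_K\in(1,3/2)$, with $P'>0$ at each. Then there are $c,c'>0$, independent of $N$, with the following property. For every $N\ge3$, the kernel*

$$w(x)=h(2Nx)-cN^{-2},\qquad |x|\le\pi,$$

*admits $N$ thresholds that support at least $K^{\lfloor N/3\rfloor}$ bumps, each $c'N^{-3}$-robust. For every $K$, the profile $h$ can be chosen so that all these kernels are Mexican hats.*

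Appendix B gives explicit profiles, which proves the last sentence.

*Proof.* Let $\kappa=G(1)-3>0$, $c=\kappa/(4\pi)$ and $\gamma=cN^{-2}$. Write $b_k=2Na_k$, with mean $\bar b$ and gaps $\ell_j=b_j-b_{j+1}$. Fix $\ell_*$ with $3-\min_ld_l<\ell_*<2$.

*Configurations.* For each $r\le\lfloor N/3\rfloor$, choose one of the $d_l$ and set $\ell_{3r-2}=\ell_{3r-1}=d_l$. Set all other gaps equal to $\ell_*$, and take $\bar b=\pi N$. This gives $K^{\lfloor N/3\rfloor}$ configurations.

All gaps lie in $(1,2)$, and all $b_k$ lie in $(3,2\pi N-3)$. Two interfaces are more than $3$ apart unless they are consecutive or belong to the same triple. These facts persist if $\bar b$ moves by less than $1$ and each gap moves by less than a small $\varepsilon$ independent of $N$. We work in these neighborhoods.

For $y\in[0,2\pi N]$, Eq. (3) reads

$$
2N^2\,U\Big(\frac y{2N}\Big)=R(y)-2\gamma N\bar b,\qquad R(y)=\sum_k\big[G(3)-G(y-b_k)\big]. \tag{13}
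$$

*Each configuration is a bump.* Any $y\in[b_N-1,b_1+1]$ is within distance $1$ of some interface. At most one interface on each side of $y$ lies at a distance in $[2,3]$. Hence $R'(y)=-\sum_kh(y-b_k)<-1$ on this interval.

For $y\ge b_1+1$,

$$R(b_1)-R(y)=\sum_k\int_{b_1}^yh(s-b_k)\,ds\ge G(1)-3=\kappa .$$

Indeed, only $k=1,2,3$ can contribute, and the negative part of each contribution is at most $1$. Likewise $R(y)-R(b_N)\ge\kappa$ for $y\le b_N-1$. So $U$ crosses each level $F_i(a)$ exactly once on $[0,\pi]$, with negative slope.

Since $R(2\pi N)=0$, we also have $R(b_1)\ge\kappa$. When $\bar b=\pi N$, this gives $2N^2F_1\ge\kappa/2>0$.

*The thresholds agree.* Sum Eq. (13) over the first $j$ interfaces. As $G$ is odd,

$$
2N^2\sum_{i\le j}F_i=jN\big(G(3)-2\gamma\bar b\big)-T_j,\qquad T_j=\sum_{i\le j<k}G(b_i-b_k), \tag{14}
$$

with $T_N=0$. Pairs more than $3$ apart contribute the same constants in every configuration. Apart from these constants, $T_j=G(\ell_j)$ for a gap outside the triples. For a triple with gaps $\ell,\ell'$, the two values of $T_j$ are

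$$G(\ell)+G(\ell+\ell'),\qquad G(\ell')+G(\ell+\ell').$$

At $\ell=\ell'=d_l$ both equal $P(d_l)$, which does not depend on $l$. By Eq. (14), all the configurations have the same threshold vector.

*Stability.* The Jacobian $J=\partial T/\partial\ell$ is symmetric and block diagonal. Its scalar blocks equal $h(\ell_*)>0$. Its $2\times2$ blocks have eigenvalues $h(d_l)>0$ and $h(d_l)+2h(2d_l)=P'(d_l)>0$. For small $\varepsilon$, the matrix $J$ is thus positive definite throughout the neighborhoods.

Put $\zeta_j=\xi_j-\xi_{j+1}$. Equations (4) and (5) become

$$N\xi^TE\xi=\zeta^TJ\zeta+2\gamma\Big(\sum_i\xi_i\Big)^2,\qquad N\xi^TL\xi=\zeta^TJ\zeta,$$

which proves stability.

*Robustness.* By Eq. (14), changing the thresholds by less than $\delta$ changes the required $\bar b$ by less than $N\delta/\gamma$. It changes each required $T_j$ by less than $4N^3\delta$. The blocks of the map $\ell\mapsto T$ come from a finite list of local diffeomorphisms that does not depend on $N$. For $\delta=c'N^{-3}$ with $c'$ small, their inverses give a continuous family within the neighborhoods. ∎

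## VII. Discussion

Under the sign condition (2), the largest number of robust bumps supported by $N$ steps has order $\delta^{-(N-1)}$. Lateral inhibition always makes one threshold condition monotone along a suitable direction, which removes one of the $N$ interface coordinates from the count. With a single step no coordinate remains, and the stable bump is unique. Each further step adds a coordinate in which the network can store information.

For amplitude coding, this means that the number of levels need not match the number of firing rate states. Two steps support arbitrarily many amplitudes. Requiring the kernel to be monotone lowers the best tolerance from order $K^{-1}$ to order $K^{-2}$, for bumps that occupy at most half the ring.

Our kernels are designed for the purpose, and the tolerance constants are small and not optimized. The results show that the count of $N$ bumps does not follow from lateral inhibition, from monotonicity or from a Mexican-hat shape. They do not contradict the computations in [5] for the particular kernel used there. Whether differences of von Mises kernels always obey that count remains open, as does the optimal exponent of $\delta$ for Mexican hats. We have also treated only linear stability and static perturbations. It would be useful to know which cues select the additional states, and how quickly noise drives transitions between them.

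## Appendix A: Optimal tolerance for bell-shaped kernels

We prove the converse in Theorem 2(b). By part (a), we may assume $\delta\le1$, since otherwise both $K$ and $\delta$ are bounded by absolute constants. There is at most one robust bump of order one, so it suffices to count those of order two.

The function $x-w(x)$ is increasing on $[0,\pi]$, with total increase at most $\pi+2$. We can therefore partition $[0,\pi]$ into $n\le12/\sqrt\delta$ intervals such that each has length at most $\sqrt\delta/2$, and $w$ varies by at most $\sqrt\delta/2$ on each.

On the triangle $\mathcal T=\{0\le a_2\le a_1\le\pi/2\}$, the four linear forms $2a_1$, $2a_2$ and $a_1\pm a_2$ take values in $[0,\pi]$. Divide $\mathcal T$ into convex cells according to which interval contains each form.

*Each cell contains at most one robust bump.* Let $a$ and $a'$ be two such bumps in one cell, and let $a(t)$, $0\le t\le1$, be the segment joining them. On each partition interval, $W$ differs from any of its chords by at most $\delta/4$. Each $F_i$ is half of a signed sum of three values of $W$, and $F(a)=F(a')=\theta$. Hence $\|F(a(t))-\theta\|_\infty\le3\delta/8$.

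Let $\Psi$ parametrize the sheet of $a$. The set of $t$ with $\Psi(F(a(t)))=a(t)$ contains $0$ and is closed. It is also open, because the sheet is open. It therefore contains $1$, and $a'=\Psi(\theta)=a$.

*Few cells contain a stable bump.* Since $w$ is nonincreasing, the function

$$F_1+F_2=\tfrac12W(2a_1)+\tfrac12W(2a_2)+W(a_1+a_2)$$

is concave on $\mathcal T$. The set $\mathcal C=\{a\in\mathcal T:F_1+F_2\ge\theta_1+\theta_2\}$ is thus compact and convex.

At a stable bump, equality holds in this inequality. Moreover $F_1+F_2$ strictly decreases in the direction $(1,1)$, because $E$ is positive definite. The bump therefore lies on $\partial\mathcal C$.

On a circuit of $\partial\mathcal C$, each of the four forms rises once and falls once, so it changes partition interval at most $2(n-1)$ times. The boundary thus meets at most $8n$ cells. It follows that $K\le8n+1\le97/\sqrt\delta$. ∎

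## Appendix B: Explicit Mexican-hat profiles

Let $h$ be even, zero beyond $3$, and piecewise linear through the points

$$(0,10),\quad(1.5,1),\quad(2,0),\quad(2.8,-1),\quad(3,0).$$

It satisfies Eq. (12), and $P'(d)=h(d)+2h(2d)$ is given by

$$P'(d)=15-11d\ \text{ on }[1,1.4],\qquad P'(d)=14d-20\ \text{ on }[1.4,1.5].$$

So $P$ rises by $8/11$ on $[1,15/11]$, falls by $1/77$ on $[15/11,10/7]$, and then rises again. Every value slightly above $P(10/7)$ is taken twice with positive slope. This profile satisfies the hypotheses of Theorem 3 with $K=2$.

For general $K$, alter only the rising wall of the trough. Set

$$h(2d)=3d-5+\omega^{-1}\cos\omega d\qquad\text{for }d\in[1.42,1.44],$$

and join this piece linearly to $(2.8,-1)$ and $(3,0)$. For large $\omega$, the function $h$ is still increasing on $[2.8,3]$. On $[1.42,1.44]$ we now have $P(d)=\text{const}+2\omega^{-2}\sin\omega d$. Once $\omega$ is large enough, this takes a common value with positive slope at $K$ points.

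In both cases $h$ decreases to its minimum and is nondecreasing afterwards, and $cN^{-2}<h(0)$. The kernel $h(2Nx)-cN^{-2}$ is therefore a Mexican hat.

## References

[1] K. Wimmer, D. Q. Nykamp, C. Constantinidis, and A. Compte, Bump attractor dynamics in prefrontal cortex explains behavioral precision in spatial working memory, Nat. Neurosci. **17**, 431 (2014).

[2] S. R. Carroll, K. Josić, and Z. P. Kilpatrick, Encoding certainty in bump attractors, J. Comput. Neurosci. **37**, 29 (2014).

[3] A. A. Koulakov, S. Raghavachari, A. Kepecs, and J. E. Lisman, Model for a robust neural integrator, Nat. Neurosci. **5**, 775 (2002).

[4] M. S. Goldman, J. H. Levine, G. Major, D. W. Tank, and H. S. Seung, Robust persistent neural activity in a model integrator with multiple hysteretic dendrites per neuron, Cereb. Cortex **13**, 1185 (2003).

[5] H. L. Cihak and Z. P. Kilpatrick, Robustly encoding certainty in a metastable neural circuit model, arXiv:2405.13182 (2024).

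[6] S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, Biol. Cybern. **27**, 77 (1977).

[7] C. R. Laing, W. C. Troy, B. Gutkin, and G. B. Ermentrout, Multiple bumps in a neuronal model of working memory, SIAM J. Appl. Math. **63**, 62 (2002).

[8] H. Schmidt, Multi-bump attractors in a neural field model with two firing thresholds, abstract, International Conference on Mathematical Neuroscience (2025).

[9] Y. Guo and C. C. Chow, Existence and stability of standing pulses in neural networks, I and II, SIAM J. Appl. Dyn. Syst. **4**, 217 and 249 (2005).

[10] F. Avram, Threshold networks: global convergence, arbitrary multistability, and cusp bifurcations, arXiv:2611.41786 (2026).

[11] Z. P. Kilpatrick, B. Ermentrout, and B. Doiron, Optimizing working memory with heterogeneity of recurrent cortical excitation, J. Neurosci. **33**, 18999 (2013).

[12] G. Puglisi and L. Truskinovsky, Mechanics of a discrete chain with bi-stable elements, J. Mech. Phys. Solids **48**, 1 (2000).
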